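# On Learnability and Adaptation in Extreme Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression in extreme regions aims to predict a response from covariates that are larger than those of the training sample. Under multivariate regular variation, this is done by fitting a function of the angle to the $k$ largest observations. Existing guarantees leave two choices to the user, the class of angular functions and the number $k$, and they contain a threshold bias that depends on both. We determine how far any algorithm can make these choices from the data.

We first show that a class containing the constants can be learned if and only if it is equicontinuous. Finite VC dimension is thus neither necessary nor sufficient, and no rule is universally consistent. We then group distributions into models, according to the modulus of continuity of the limit regression function, the speed of convergence to the limit, and the dimension of the angular measure. We find the minimax risk of every model up to constants. Our main result describes all the families of risks that a single rule can attain: there is one constraint for each model, one for each pair of models, and no other. The pairwise constraint can cost a power of the sample size. A new validation procedure attains every feasible family, with a logarithmic increase of the sample size that cannot be avoided.

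## 1. Introduction

Let $(X,Y)$ be a random pair with law $P$, where $X\in\mathbb R^d$ is heavy-tailed and $Y$ is bounded. The performance of a predictor $f$ on unusually large covariates is measured by
$$
R_t(f)=\mathbb E\big[(Y-f(X))^2\mid \|X\|\ge t\big],\qquad R_\infty(f)=\limsup_{t\to\infty}R_t(f).
$$
Clémençon, Huet and Sabourin (2023), cited below as CHS, showed under regular variation assumptions that $R_\infty$ is minimized by a function of the angle $X/\|X\|$. Their ROXANE algorithm performs least squares over a class $\mathcal H$ of angular functions, on the $k$ observations of largest norm. For a VC class, they bound its excess risk by a deviation term of order $k^{-1/2}$, a class bias, and a threshold bias of the form $\sup_{\mathcal H}|R_t-R_\infty|$.

The threshold bias is the term that accounts for extrapolation. CHS prove that it vanishes if $\mathcal H$ is totally bounded, or if the angular laws above all thresholds have uniformly bounded densities. They leave open the case where neither condition holds (their Remark 3.2), the size of this bias, and the choice of $k$.

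**Tuning in the bulk and in the tail.** In ordinary regression, tuning is not a fundamental obstacle. Universally consistent rules exist (Stone, 1977), and a hold-out sample selects a nearly optimal predictor from any list of moderate length. In extreme regions there is no hold-out sample from the target law, which is a limit. A fine pattern seen among the largest observations may belong to the limit, or it may disappear further out. A rule that keeps it is wrong in the second case, and a rule that discards it is wrong in the first. We quantify this conflict and show that, in the models considered here, it is the only obstacle to adaptation.

**Tail regularity assumptions.** Regular variation is a statement of weak convergence, and in basic examples it cannot be strengthened. With independent Pareto covariates, the limit angular measure is carried by the axes and is singular with respect to the angular law above every finite threshold. We therefore measure the speed of convergence in Wasserstein distance. This speed and the modulus of continuity of the limit regression function are both arbitrary. As a result, our models cover every distribution with a continuous radial law that satisfies the assumptions of CHS.

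**Related works.** Learning on extreme covariates was introduced for classification by Jalalzai et al. (2018). Clémençon and Sabourin (2025) and Engelke et al. (2026) review the subject. Aghbalou et al. (2024) analyze cross-validation for the risk at a finite level, and Leroux et al. (2026) obtain finite-sample bounds for kernel methods. Bobbia and Stoev (2026) prove a Stone-type theorem for predicting extreme events, by a contiguity argument under further regularity conditions. We know of no earlier necessary condition for learnability with respect to $R_\infty$, and no description of the attainable adaptive rates.

For the tail index, lower bounds go back to Hall and Welsh (1984), whose device of altering the law beyond a high quantile we reuse. In that problem, choosing $k$ from the data costs only an iterated logarithm (Carpentier and Kim, 2015; Boucheron and Thomas, 2015). Wasserstein couplings of exceedances with their limit are due to Bobbia et al. (2021). Related minimax problems are studied by Zhang et al. (2023) and Chao and Dobriban (2023).

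The role of equicontinuity for *uniform convergence* under weak limits is classical (Ranga Rao, 1962; Billingsley and Topsøe, 1967). Our necessity result concerns arbitrary algorithms, and its construction in stages resembles one of Hanneke (2021). Pairwise constraints govern adaptation for linear functionals (Cai and Low, 2005). The closest phenomenon to ours was found by Liu and Gao (2019): a pointwise density estimator cannot adapt to both smoothness and the level of arbitrary contamination. Our validation procedure borrows the comparison of successive levels from Lepski (1991), an idea applied to distribution drift by Mazzetto and Upfal (2023).

**Contributions and paper organization.** Section 2 presents the validation algorithm and the models. Section 3.1 characterizes the learnable classes (Theorem 3.1). Section 3.2 gives the minimax risk of each model (Theorem 3.2). Section 3.3 contains the main result, Theorem 3.3, a nonasymptotic description of the risks attainable simultaneously on any family of models. It implies that every learning rule is matched, on all models at once, by validated least squares on extreme angles. Section 4 works out the polynomial case, where two models may each be learnable at rate $n^{-1/2}$ while the exponent for their union is arbitrarily small. Section 5 concludes, and the technical proofs are in the Appendix.

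## 2. A Framework for Tuning on Extremes

Throughout, $d\ge2$, $\|\cdot\|$ is the maximum norm, $\mathbb S$ is its unit sphere, and $\theta(x)=x/\|x\|$. An *angular predictor* is a continuous function $g:\mathbb S\to[-1,1]$, which we identify with $g\circ\theta$. A *learning rule* is any measurable, possibly randomized, map from samples to functions $\mathbb R^d\to[-1,1]$. Its output need not be angular. Since responses will lie in $[-1,1]$, restricting the range loses nothing.

For a sample sorted by decreasing norm, write
$$
\hat R_k(g)=\frac1k\sum_{i=1}^k\big(Y_{(i)}-g(\theta(X_{(i)}))\big)^2 .
$$
ROXANE$(\mathcal H,k)$ returns a minimizer of $\hat R_k$ over $\mathcal H$, or a $1/k$-minimizer if there is none.

### 2.1. Validation at Extreme Thresholds – The VALET Algorithm

We begin with the procedure that attains our upper bounds. It selects among candidates trained on another sample, by any method. For each accuracy $\delta_j=2^{-j}$, the user supplies a *budget* $\Lambda_j$, the largest Lipschitz constant to be trusted at that accuracy. The test at accuracy $\delta_j$ uses roughly the highest threshold at which a difference in risk of size $\delta_j$ can still be detected.

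> **Algorithm 1. VALidation at Extreme Thresholds (VALET)**
>
> **Input.** A validation sample of size $m$, a finite set $\mathcal G$ of angular predictors, budgets $\Lambda_1,\dots,\Lambda_J\ge1$, and a confidence parameter $\tau\ge1$. Set $\delta_j=2^{-j}$ and $k_j=\lceil\tau/\delta_j\rceil$, and assume $k_J<m$.
>
> **Regularization.** For $g\in\mathcal G$ and $j\le J$, let
> $$g^{[j]}(z)=\min_{z'\in\mathbb S}\{g(z')+\Lambda_j\|z-z'\|\}.$$
>
> **Tests.** Call $g$ *admissible at level $j$* if
> $$|g(z)-g(z')|\le3\sqrt{\delta_j}+\Lambda_j\|z-z'\|\qquad\text{for all }z,z'\in\mathbb S .$$
> Say that $g$ *passes level $j$* if it is admissible at that level and
> $$\hat R_{k_j}(g^{[j]})\le\min_{f\in\mathcal G}\hat R_{k_j}(f^{[j]})+112\,\delta_j .$$
>
> **Output.** A candidate that passes all of the levels $1,\dots,j$, with $j\ge0$ as large as possible.

### 2.2. Background on Regression in Extreme Regions

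The following assumptions are those of CHS. We scale the response to $[-1,1]$ and exclude ties between radii.

**Assumption 1.** $|Y|\le1$, and $\|X\|$ has a continuous distribution function.

**Assumption 2.** Given $\|X\|\ge t$, the law of $(\|X\|/t,\theta(X),Y)$ converges weakly as $t\to\infty$ to the product of a Pareto law and a probability measure $\Phi$ on $\mathbb S\times[-1,1]$.

Let $\Phi_\theta$ be the marginal of $\Phi$ on $\mathbb S$, let $h_\infty$ be the regression function of $\Phi$, and let $f^*(X)=\mathbb E[Y\mid X]$.

**Assumption 3.** The function $h_\infty$ has a continuous version $\mathbb S\to[-1,1]$, and $\mathbb E\big[|f^*(X)-h_\infty(\theta(X))|\mid\|X\|\ge t\big]\to0$.

We denote by $\mathcal P$ the set of laws satisfying Assumptions 1–3, and by $R_t^*$ and $R_\infty^*$ the minimal risks. Theorem 3.2 of CHS states that, for $P\in\mathcal P$ and every angular predictor $g$,
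$$
R_t(g)\to\int(y-g(z))^2\,\Phi(dz,dy),\qquad R_t^*\to R_\infty^*=R_\infty(h_\infty).\tag{2.1}
$$
Hence the excess risk $\mathcal E(f)=R_\infty(f)-R_\infty^*$ satisfies $\mathcal E(g)=\|g-h_\infty\|_{L^2(\Phi_\theta)}^2$ for angular $g$. It always lies in $[0,4]$.

These assumptions do not make ROXANE consistent over a VC class.

**Example 2.1 (A binary covariate).** Let $X=(T,B)$, where $T$ is standard Pareto, that is, $\mathbb P(T>t)=1/t$ for $t\ge1$. Let $B\in\{0,1\}$ satisfy $\mathbb P(B=0\mid T)=1/(1+\log T)$, and let $Y=1-B$. Then $P\in\mathcal P$, the measure $\Phi_\theta$ is the point mass at $(1,0)$, and the constant $0$ has zero risk.

Let $\mathcal H$ consist of the constants and the functions $z\mapsto(1-\lambda|z_2|)_+$ with $\lambda>0$. This is a VC class. If $k/\log n\to\infty$ and $k/n\to0$, both labels occur among the $k$ largest observations with probability tending to one. On that event every constant has positive empirical risk, while a large $\lambda$ fits the data exactly. So ROXANE returns a function equal to $1$ at $(1,0)$, whose excess risk is $1$.

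### 2.3. Quantitative Regular Variation

For $p\in(0,1]$, choose $t_p$ with $\mathbb P(\|X\|\ge t_p)=p$, and let $\Phi_p$ be the law of $(\theta(X),Y)$ given $\|X\|\ge t_p$. Let $W$ be the Wasserstein distance of order one for the metric $\|z-z'\|+|y-y'|$. Fix once and for all a constant $K\ge d2^d$.

A *model* is a triple $M=(\omega,b,s)$ in which:

- $\omega$ is continuous, concave and strictly increasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)\ge1$;
- $b:(0,1]\to(0,\infty)$ is nondecreasing with $b(0+)=0$, and we set $b(p)=\infty$ for $p>1$;
- $s\in\{0,\dots,d-1\}$.

The set $\mathcal P_M$ consists of the laws in $\mathcal P$ with the following three properties.

- **(M1)** $|h_\infty(z)-h_\infty(z')|\le\omega(\|z-z'\|)$ for all $z,z'\in\mathbb S$.
- **(M2)** $W(\Phi_p,\Phi)\le b(p)$ for all $p\in(0,1]$.
- **(M3)** For all $u\in(0,1]$, the support of $\Phi_\theta$ is covered by at most $Ku^{-s}$ closed balls of radius $u$.

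The worst-case risk of a rule $\hat f$ on $M$ is $e(\hat f,M)=\sup_{P\in\mathcal P_M}\mathbb E\,\mathcal E(\hat f)$.

**Remark 2.1 (No assumption is added).** Every $P\in\mathcal P$ belongs to some model. Indeed, $h_\infty$ is uniformly continuous, $W$ metrizes weak convergence on a compact space, and (M3) always holds with $s=d-1$. Condition (M3) concerns the limit only. The observed angles may fill the sphere even when $s=0$, which is the sparse situation of Remark 3.2 in CHS.

For $\varepsilon\in(0,1]$, put
$$
w_\omega(\varepsilon)=\omega^{-1}(\sqrt\varepsilon)\le1,\qquad L_\omega(\varepsilon)=\sqrt\varepsilon/w_\omega(\varepsilon)\ge1 .
$$
By concavity,
$$
\omega(u)\le\sqrt\varepsilon+L_\omega(\varepsilon)\,u\qquad\text{for all }u\ge0.\tag{2.2}
$$
Our quantitative results are expressed through the inequality
$$
b\!\left(\frac{w_\omega(\varepsilon)^{-s}}{n\varepsilon}\right)\le\sqrt\varepsilon\;w_\omega(\varepsilon).\tag{2.3}
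$$
The *critical accuracy* $\varepsilon_n(\omega,b,s)$ is the infimum of the $\varepsilon\in(0,1]$ that satisfy (2.3), with $\inf\emptyset=1$. It is at least $1/n$. By monotonicity, (2.3) holds for $\varepsilon_n<\varepsilon\le1$ and fails for $\varepsilon<\varepsilon_n$.

The meaning of (2.3) is as follows. Accuracy $\varepsilon$ requires resolving patterns of height $\sqrt\varepsilon$ and width $w=w_\omega(\varepsilon)$, which takes about $w^{-s}/\varepsilon$ extreme observations. Such patterns can be created or erased at a transport cost of order $\sqrt\varepsilon\,w$. The observations used must therefore be that close to the limit.

## 3. Learnability and Adaptation – Main Results

We first treat consistency over the whole of $\mathcal P$, then a single model, and finally arbitrary families of models. The letter $C$ denotes constants that depend only on $d$ and $K$.

### 3.1. Structural Analysis: The Learnable Classes

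Call $P\in\mathcal P$ *eventually homogeneous* if, beyond some radius, $\|X\|$ is Pareto and independent of $(\theta(X),Y)$. These laws have no threshold bias at high levels.

**Theorem 3.1 (Characterization of learnability).** *Let $\mathcal H$ be a class of angular predictors containing the constants of $[-1,1]$. The following are equivalent.*

1. *Some sequence of rules satisfies $\limsup_n\mathbb E R_\infty(\hat f_n)\le\inf_{h\in\mathcal H}R_\infty(h)$ for every $P\in\mathcal P$.*
2. *ROXANE$(\mathcal H,k_n)$ has this property whenever $k_n\to\infty$ and $k_n/n\to0$.*
3. *$\mathcal H$ is equicontinuous.*

*Moreover, if $\mathbb E\,\mathcal E(\hat f_n)\to0$ for every eventually homogeneous law, then there is $P\in\mathcal P$ for which $\limsup_n\mathbb E\,\mathcal E(\hat f_n)=4$, the largest possible value.*

The proof is in Appendix A. By the Arzelà–Ascoli theorem, the third statement is the total boundedness condition of CHS. That condition is thus necessary, whatever the algorithm, unless the distributions are restricted further. The VC class of Example 2.1 cannot be learned by any rule. The class of $1$-Lipschitz predictors can, although its VC dimension is infinite.

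**Remark 3.1 (Bounded angular densities).** Universal consistency fails even among laws that have Lebesgue densities for $X$ and satisfy the bounded angular density condition of CHS. See Appendix A.2.

The picture changes if a positive tolerance is fixed in advance.

**Proposition 3.1.** *For every $\eta>0$ there is a sequence of rules with $\limsup_n\mathbb E\,\mathcal E(\hat f_n)\le\eta$ for all $P\in\mathcal P$.*

By Theorem 3.1, no choice of tolerances $\eta_n\to0$, even from the data, makes these rules universally consistent.

### 3.2. Statistical Guarantees and Lower Bounds

The next three propositions are proved in Appendix B. The first gives two lower bounds. Its second inequality combines the modulus of one model with the speed of convergence of another.

**Proposition 3.2 (Lower bounds).** *For every rule $\hat f$ based on $n$ observations and all models $M=(\omega,b,s)$ and $M'=(\omega',b',s')$,*
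$$
e(\hat f,M)\ge\frac{\varepsilon_n(\omega,b,s)}{400},\qquad \max\{e(\hat f,M),e(\hat f,M')\}\ge\frac{\varepsilon_n(\omega,b',0)}{400}.
$$

For the upper bounds, call $w$ *dyadic* if $w=2^{-i}$ for an integer $i\ge0$. Let $V_w$ be the space of continuous functions on $[-1,1]^d$ that are multilinear on each cell of the grid $w\mathbb Z^d$, and set
$$
\mathcal F(\varepsilon,w)=\{g\in V_w:\ |g|\le1,\ g\text{ is }(d\sqrt\varepsilon/w)\text{-Lipschitz}\}.
$$
Since $\omega$ is subadditive, a function $h_\infty$ satisfying (M1) extends to a function $[-1,1]^d\to[-1,1]$ with the same modulus. Let $I_wh_\infty\in V_w$ interpolate this extension at the grid points. Its values are convex combinations of values at the vertices of a cell, and its partial derivatives are bounded by $\omega(w)/w$. Thus, if $w\le w_\omega(\varepsilon)$,
$$
\|I_wh_\infty-h_\infty\|_\infty\le\sqrt\varepsilon,\qquad I_wh_\infty\in\mathcal F(\varepsilon,w).\tag{3.1}
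$$

**Proposition 3.3 (Training).** *Let $P\in\mathcal P_M$, let $\varepsilon\in(0,1]$, and let $w\le w_\omega(\varepsilon)$ be dyadic. Let $\mathcal F\subset\mathcal F(\varepsilon,w)$ be a closed convex set containing $I_wh_\infty$. Let $\hat g$ be the output of ROXANE$(\mathcal F,k)$ on $m>k$ observations. For every $\tau>0$, with probability at least $1-3e^{-\tau}$,*
$$
\mathcal E(\hat g)\le C\left(\varepsilon+\frac{\sqrt\varepsilon}{w}\,b\Big(\frac{4k}m\Big)+\frac{w^{-s}+\tau}{k}\right).
$$

The guarantee for validation involves neither the dimension nor the way the candidates were obtained.

**Proposition 3.4 (Validation).** *Let $P\in\mathcal P$ satisfy (M2), and run VALET with a deterministic set $\mathcal G$. Let $1\le j_0\le J$ be such that $\Lambda_j\,b(4k_j/m)\le\delta_j$ for all $j\le j_0$. Suppose that some $g_0\in\mathcal G$ is admissible at levels $1,\dots,j_0$ and has $\mathcal E(g_0)\le\delta_{j_0}$. Then, with probability at least $1-4J|\mathcal G|e^{-\tau}$, the output $\hat g$ satisfies $\mathcal E(\hat g)\le600\,\delta_{j_0}$.*

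When the model is known, no validation is needed.

**Theorem 3.2 (Minimax risk).** *For every model $M=(\omega,b,s)$ and every $n\ge2$,*
$$
\varepsilon_n(\omega,b,s)/400\le\inf_{\hat f}e(\hat f,M)\le C\,\varepsilon_n(\omega,b,s),
$$
*where the infimum is over rules based on $n$ observations. The upper bound is attained by ROXANE.*

*Proof.* The lower bound is in Proposition 3.2. For the upper bound, let $\varepsilon=2\varepsilon_n(\omega,b,s)$. We may assume $\varepsilon\le1/8$, because $\mathcal E\le4$. Put $q=w_\omega(\varepsilon)^{-s}/(n\varepsilon)$. By (2.3), $q\le1$ and $b(q)\le\sqrt\varepsilon\,w_\omega(\varepsilon)$.

Take $w$ dyadic in $(w_\omega(\varepsilon)/2,w_\omega(\varepsilon)]$, and $k=\lfloor nq/4\rfloor\ge w_\omega(\varepsilon)^{-s}/(8\varepsilon)$. Proposition 3.3 with $\mathcal F=\mathcal F(\varepsilon,w)$ gives $\mathcal E(\hat g)\le C(1+\tau)\varepsilon$ with probability at least $1-3e^{-\tau}$. Integrating over $\tau$ completes the proof. ∎

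### 3.3. The Attainable Risks

Let $\mathcal M$ be any family of models, possibly the family of all of them. Assign a target $\varepsilon_M\in(0,1]$ to each $M\in\mathcal M$. We call the targets *$n$-compatible* if, for all $M=(\omega,b,s)$ and $M'=(\omega',b',s')$ in $\mathcal M$,
$$
\varepsilon_M\ge\varepsilon_n(\omega,b,s)\qquad\text{and}\qquad\max(\varepsilon_M,\varepsilon_{M'})\ge\varepsilon_n(\omega,b',0).\tag{3.2}
$$

**Theorem 3.3 (Characterization of the attainable risks).** *Let $n\ge2$.*

1. *For every rule $\hat f$ based on $n$ observations, the targets $\varepsilon_M=\min\{1,400\,e(\hat f,M)\}$ are $n$-compatible.*
2. *Conversely, for any $n$-compatible targets there is a single rule $\hat g$, based on $16n\lceil2\log n\rceil$ observations, such that*
$$
e(\hat g,M)\le C\,\varepsilon_M\qquad\text{for every }M\in\mathcal M .
$$

*The rule $\hat g$ applies VALET to $O(\log^3n)$ outputs of ROXANE. It depends on the family and on the targets only through the budgets*
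$$
\Lambda_j=\sup\{L_\omega(\delta_j):\ M=(\omega,b,s)\in\mathcal M,\ \varepsilon_M<\delta_j\},\qquad\sup\emptyset=1.
$$

*Proof.* The first part is Proposition 3.2. For the second, set $\tau=\lceil2\log n\rceil$, $m=8n\tau$ and $J=\lfloor\log_2n\rfloor$. Split the data into a training sample and a validation sample, each of size $m$.

*Step 1: the budgets.* Let $M=(\omega,b,s)$ satisfy $\varepsilon_M<\delta_j$. For any $M'=(\omega',b',s')$ with $\varepsilon_{M'}<\delta_j$, compatibility gives $\delta_j>\varepsilon_n(\omega',b,0)$. By (2.3), this yields $L_{\omega'}(\delta_j)\,b(1/(n\delta_j))\le\delta_j$. Taking the supremum over $M'$, we obtain
$$
L_\omega(\delta_j)\le\Lambda_j\quad\text{and}\quad\Lambda_j\,b\Big(\frac1{n\delta_j}\Big)\le\delta_j\qquad\text{whenever }\varepsilon_M<\delta_j.\tag{3.3}
$$
In particular, all budgets are finite.

*Step 2: the candidates.* For $j\le J$, let $w_j$ be the largest dyadic number not exceeding $\sqrt{\delta_j}/\Lambda_j$. Let $\mathcal F_{j,w}$ be the set of functions in $\mathcal F(\delta_j,w)$ that are admissible at levels $1,\dots,j$. This set is closed, convex and nonempty.

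Let $\mathcal G$ consist of the outputs of ROXANE$(\mathcal F_{j,w},k)$ on the training sample, for $j\le J$, for $w\in\{1,2^{-1},\dots,2^{-J},w_j\}$, and for $k<m$ a power of two. Then $|\mathcal G|=O(\log^3n)$. Let $\hat g$ be the output of VALET on the validation sample.

*Step 3: one candidate is accurate.* Fix $M=(\omega,b,s)\in\mathcal M$ and $P\in\mathcal P_M$. We may assume $\varepsilon_M<1/2$. Let $j$ be the largest integer with $\delta_j>\varepsilon_M$. Then $\delta_j\le2\varepsilon_M$, and $1\le j\le J$ because $\varepsilon_M\ge1/n$.

Write $v=w_\omega(\delta_j)$ and $q=v^{-s}/(n\delta_j)$. By (3.2) and (2.3), $q\le1$ and $b(q)\le\sqrt{\delta_j}\,v$. Let $k$ be the power of two in $(mq/8,mq/4]$, so that $k\ge\tau v^{-s}/\delta_j$. We choose the mesh as follows.

- If $s\ge1$, take $w$ dyadic in $(v/2,v]$. Since $q\le1$, we have $v\ge v^s\ge2/n$, so this mesh occurs in Step 2.
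- If $s=0$, take $w=w_j$. By (3.3), $w\le v$ and $(\sqrt{\delta_j}/w)\,b(q)\le2\Lambda_jb(q)\le2\delta_j$.

In both cases,
$$
w\le v,\qquad\frac{\sqrt{\delta_j}}w\,b\Big(\frac{4k}m\Big)\le2\delta_j,\qquad\frac{w^{-s}+\tau}k\le(2^d+1)\delta_j .
$$
For $i\le j$, (3.1), (2.2) and (3.3) give
$$
|I_wh_\infty(z)-I_wh_\infty(z')|\le2\sqrt{\delta_j}+\omega(\|z-z'\|)\le3\sqrt{\delta_i}+\Lambda_i\|z-z'\| .
$$
Hence $I_wh_\infty\in\mathcal F_{j,w}$, and Proposition 3.3 applies. There is therefore an integer $l=l(d,K)\ge0$ such that the corresponding candidate $g_0$ satisfies $\mathcal E(g_0)\le2^l\delta_j$ with probability at least $1-3e^{-\tau}$.

*Step 4: validation.* If $j\le l$, then $\varepsilon_M\ge2^{-l-1}$ and there is nothing to prove. Otherwise put $j_0=j-l$. For $i\le j_0$ we have $4k_i/m\le1/(n\delta_i)$, so (3.3) gives $\Lambda_ib(4k_i/m)\le\delta_i$. The candidate $g_0$ is admissible at all these levels. Applying Proposition 3.4 conditionally on the training sample, we get
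$$
\mathbb E\,\mathcal E(\hat g)\le600\cdot2^{l+1}\varepsilon_M+4\,(3+4J|\mathcal G|)\,n^{-2}\le C\varepsilon_M ,
$$
where the last inequality uses $\varepsilon_M\ge1/n$. ∎

Applying both parts to the family of all models gives a complete class theorem.

**Corollary 3.4 (Validated ROXANE matches every rule).** *For every rule $\hat f$ based on $n\ge2$ observations, there are budgets for which the rule $\hat g$ above satisfies $e(\hat g,M)\le C\,e(\hat f,M)$ for all models $M$ simultaneously.*

Up to constants and a logarithmic factor in the sample size, non-angular predictors, bias corrections and other choices of threshold therefore bring no gain in worst-case risk on these models. What remains is the choice of $\lfloor\log_2n\rfloor$ budgets.

**Remark 3.2 (Adapting to one of the two biases).** The critical accuracy is nondecreasing in $\omega$, $b$ and $s$. Hence, if all models of $\mathcal M$ share the same $\omega$, or all share the same $b$, the minimax targets $\varepsilon_M=\varepsilon_n(M)$ are compatible. Up to the logarithmic factor, one can thus adapt to the speed of convergence when the modulus is known, and to the modulus when the speed is known. In both cases the dimension $s$ may be unknown. The next section shows that adaptation to both is impossible in general.

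## 4. Case Study: Polynomial Models

For $\beta\in(0,1]$ and $\rho>0$, write $(\beta,\rho,s)$ for the model with $\omega(u)=u^\beta$ and $b(p)=p^\rho$. Solving (2.3) gives $\varepsilon_n=n^{-r(\beta,\rho,s)}$, where
$$
r(\beta,\rho,s)=\frac{2\beta}{2\beta+s+(1+\beta)/\rho}.
$$
By Theorem 3.2, this is the minimax exponent. Extrapolation costs as much as $(1+\beta)/\rho$ additional covariates. Theorem 3.3 gives the following.

**Corollary 4.1.** *Let $\mathcal M$ be any family of polynomial models, and let $\gamma:\mathcal M\to[0,1]$. There is a sequence of rules with $e(\hat f_n,M)\le n^{-\gamma(M)+o(1)}$ for each $M\in\mathcal M$ if and only if, for all $M=(\beta,\rho,s)$ and $M'=(\beta',\rho',s')$ in $\mathcal M$,*
$$
\gamma(M)\le r(\beta,\rho,s)\qquad\text{and}\qquad\min\{\gamma(M),\gamma(M')\}\le r(\beta,\rho',0).
$$
*In that case, validated ROXANE achieves $C(\log n/n)^{\gamma(M)}$.*

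**Example 4.1 (Two easy models with a hard union).** The models $(\beta,(1+\beta)/(2\beta),0)$ and $(1,1,0)$ both have minimax rate $n^{-1/2}$. On their union, no rule does better than $n^{-2\beta/(1+3\beta)}$, and this exponent tends to zero with $\beta$. The conflict also occurs in positive dimension. The models $(1/4,5,1)$ and $(1,1/2,1)$ both have exponent $2/7$, while their union has exponent $1/6$.

The logarithm in Theorem 3.3 is necessary, already for two models. The proof is in Appendix C.

**Proposition 4.1.** *The targets $n^{-3/4}$ on $(1,3,0)$ and $n^{-1/2}$ on $(1,1,0)$ are $n$-compatible. No sequence of rules based on $o(n\log n)$ observations attains both up to a constant factor.*

## 5. Conclusion

Regular variation makes a class of angular predictors containing the constants learnable exactly when the class is equicontinuous. Its quantitative form determines the minimax risk through (2.3), and the simultaneously attainable risks through (3.2). The threshold bias and the class bias cannot in general both be balanced from the data. A user must decide how much roughness to trust at each accuracy, and once this is decided, ROXANE with Algorithm 1 is essentially optimal.

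As in CHS, we have assumed a bounded response and margins on a common scale. Our models describe smoothness up to the Lipschitz level and impose no rate in Assumption 3. The attainable risks under higher smoothness, or with such a rate, are not determined here. The constants have not been optimized, and those of the training step grow exponentially with $d$.

## Appendix

Appendix A proves the results of Section 3.1, Appendix B those of Section 3.2, and Appendix C proves Proposition 4.1. Two elementary facts are used throughout.

First, conditionally on $T=\|X_{(k+1)}\|$, the $k$ largest observations, taken in random order, are independent with the law of $(X,Y)$ given $\|X\|\ge T$. If $k\to\infty$ and $k/n\to0$, then $T\to\infty$ in probability. Hoeffding's inequality and (2.1) then give $\hat R_k(g)\to R_\infty(g)$ in probability, for each angular predictor $g$.

Second, for a probability measure $\nu$ on $\mathbb S$ and a bounded function $f$, put
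$$
\|f\|_{\nu,t}^2=\int_t^\infty\!\!\int_{\mathbb S}f(rz)^2\,\nu(dz)\,\frac{t\,dr}{r^2},\qquad\|f\|_{\nu,\infty}=\limsup_{t\to\infty}\|f\|_{\nu,t}.
$$
These are seminorms, and on angular functions they equal the $L^2(\nu)$ norm.

### A. Proofs of the Results in Section 3.1

#### A.1. A construction in stages

**Lemma A.1.** *Let $\nu,\nu_1,\nu_2,\dots$ be probability measures on $\mathbb S$, let $h_1,h_2,\dots$ be angular predictors, and let $c\in[-1,1]$. Assume that $\nu_j\to\nu$ weakly, that $\nu\le A_j\nu_j$ for some finite $A_j$, and that $\int|h_j-c|\,d\nu_j\to0$. Let $\Psi_j$ be the law of $(\Theta,h_j(\Theta))$ with $\Theta\sim\nu_j$.*

*Suppose that $\mathbb ER_\infty(\hat f_n)\to0$ under every eventually homogeneous law whose limit is one of the $\Psi_j$. Then there is $P\in\mathcal P$, with limit $\Phi=\nu\otimes\delta_c$, under which*
$$
\limsup_n\mathbb ER_\infty(\hat f_n)\ge\limsup_j\|h_j-c\|_{L^2(\nu)}^2 .
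$$

*Proof.* We choose radii $1=t_1<t_2<\cdots$ recursively, with $t_{j+1}>(j+1)t_j$. Under $P$, the radius is standard Pareto, and the law of $(\theta(X),Y)$ given $\|X\|=r$ is
$$
\nu\otimes\delta_c\ \text{ for }r\in[t_j,(j+1)t_j),\qquad\Psi_j\ \text{ for }r\in[(j+1)t_j,t_{j+1}).
$$
Since $\Psi_j\to\nu\otimes\delta_c$ weakly, Assumptions 1 and 2 hold for any such radii. Assumption 3 holds with $h_\infty\equiv c$, by Jensen's inequality and because $\mathbb E[|Y-c|\mid\|X\|\ge t]\to0$.

Given $t_1,\dots,t_j$, let $P_j$ be defined in the same way with $t_{j+1}=\infty$. This law is eventually homogeneous with limit $\Psi_j$. We can therefore choose $n_j>n_{j-1}$ (with $n_0=0$) such that $A_j\,\mathbb ER_\infty(\hat f_{n_j})\le j^{-2}$ under $P_j$. We then choose $t_{j+1}>\max\{(j+1)t_j,\,jn_j\}$.

Under $P_j$, we have $\|f-h_j\|_{\nu,\infty}^2\le A_jR_\infty(f)$ for every $f$. By Markov's inequality, the event
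$$
E_j=\{\|\hat f_{n_j}-h_j\|_{\nu,\infty}^2\le1/j\}
$$
has probability at least $1-1/j$ under $P_j$. The laws $P$ and $P_j$ agree on $\{\|X\|<t_{j+1}\}$. Their samples of size $n_j$ are thus within $n_j/t_{j+1}\le1/j$ in total variation, and $E_j$ has probability at least $1-2/j$ under $P$.

Under $P$ and given $\|X\|\ge t_i$, the radius exceeds $(i+1)t_i$ with probability $1/(i+1)$. Hence
$$
R_{t_i}(f)\ge\|f-c\|_{\nu,t_i}^2-4/(i+1).
$$
Let $i\to\infty$ and use the triangle inequality. On $E_j$, the risk under $P$ satisfies
$$
R_\infty(\hat f_{n_j})\ge\big(\|h_j-c\|_{L^2(\nu)}-j^{-1/2}\big)_+^2 .
$$
The lemma follows on taking expectations. ∎

#### A.2. Proof of Theorem 3.1 and Remark 3.1

**3 ⇒ 2.** An equicontinuous bounded class has a finite net in the supremum norm at every scale. Both $\hat R_k$ and $R_\infty$ are $4$-Lipschitz for this norm. Convergence on the nets gives $\sup_{\mathcal H}|\hat R_k-R_\infty|\to0$ in probability, and hence in mean. Statement 2 follows.

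**2 ⇒ 1.** This is immediate.

**1 ⇒ 3.** Suppose that statement 1 holds and that $\mathcal H$ is not equicontinuous. There are then $\eta>0$, points $z_j\to z$ and functions $h_j\in\mathcal H$ with $|h_j(z_j)-h_j(z)|\ge\eta$. After passing to a subsequence, $h_j(z_j)$ converges to some $c$.

Take $\nu=\delta_z$ and $\nu_j=j^{-1}\delta_z+(1-j^{-1})\delta_{z_j}$. Under any law with limit $\Psi_j$ we have $R_\infty(h_j)=0$, so statement 1 provides the hypothesis of Lemma A.1. Under the resulting law $P$, the constant $c\in\mathcal H$ has zero risk, while $\limsup_n\mathbb ER_\infty(\hat f_n)\ge\eta^2$. This contradicts statement 1.

**The last assertion.** Use the same measures, with any $z_j\to z$ distinct from $z$, with $c=-1$, and with continuous $h_j$ such that $h_j(z)=1$ and $h_j(z_j)=-1$. All the laws involved have $R_\infty^*=0$, and Lemma A.1 gives the value $4$. ∎

**Remark 3.1.** Let $\nu$ be uniform on $\{1\}\times[-1,1]^{d-1}$. Let $\varphi:\mathbb R\to[-1,1]$ be continuous, $1$-periodic, nonconstant, and equal to $-1$ on $[0,1/2]$. Take $c=-1$, $h_j(z)=\varphi(jz_2)$ and
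$$
\nu_j=j^{-1}\nu+(1-j^{-1})\,\nu\big(\,\cdot\mid jz_2\bmod1\le1/2\big).
$$
These objects satisfy the assumptions of Lemma A.1, and $\|h_j-c\|^2_{L^2(\nu)}=\int_0^1(1+\varphi)^2>0$.

The proof of the lemma involves only the laws $P_j$ and $P$. Under each of them $X$ has a density, and the angular law above any threshold is at most $2\nu$. The angular law above the threshold $1$ is at least $\nu/2$. So Condition 2 in Proposition 3.2 of CHS holds, with bound $4$. ∎

#### A.3. Proof of Proposition 3.1

Let $(g_i)$ be uniformly dense among the angular predictors, and let $k=\lfloor\sqrt n\rfloor$. Put $\hat R^*=\min_{i\le k}\hat R_k(g_i)$. The rule returns $g_{\hat\imath}$, where $\hat\imath$ is the first index with $\hat R_k(g_i)\le\hat R^*+\eta$.

Hoeffding's inequality and a union bound give $\max_{i\le k}|\hat R_k(g_i)-R_T(g_i)|\to0$ in probability. Hence $\hat R^*\ge R_T^*-o_P(1)$. For each fixed $i$, we also have $\hat R^*\le R_\infty(g_i)+o_P(1)$. By (2.1) and density, $\hat R^*\to R_\infty^*$ in probability.

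Fix $i_0$ with $\mathcal E(g_{i_0})<\eta$. With probability tending to one, $\hat\imath\le i_0$, and $\hat\imath$ is none of the finitely many $i\le i_0$ with $\mathcal E(g_i)>\eta$. Since $\mathcal E\le4$, the claim follows. ∎

### B. Proofs of the Results in Section 3.2

#### B.1. Proof of Proposition 3.2

We use two standard facts. The two error probabilities of any test between laws $Q$ and $Q'$ sum to at least $\frac12e^{-\mathrm{KL}(Q,Q')}$ (Tsybakov, 2009, Lemma 2.6). For $\{\pm1\}$-valued variables with means $\mu$ and $\mu'$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence, which equals $(\mu-\mu')^2/(1-\mu'^2)$.

*Construction.* Fix $0<\varepsilon<\varepsilon_n(\omega,b,s)$, and set
$$
w=w_\omega(\varepsilon),\qquad a=\sqrt\varepsilon/2,\qquad q=w^{-s}/(n\varepsilon),\qquad p=\min(q,1).
$$
Since (2.3) fails, $b(q)>\sqrt\varepsilon\,w$.

Choose a $w$-separated set $G\subset\mathbb S$ made of $N\ge w^{-s}/2$ pairs, the two points of each pair being at distance $w$. If $s=0$, take a single pair. If $s\ge1$, take a grid of mesh $w$ with $2\lceil1/(2w)\rceil$ points per side in $\{1\}\times[-1,1]^s\times\{0\}^{d-1-s}$, and pair neighbours along one axis. The uniform law $\nu$ on $G$ satisfies (M3).

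For $\sigma\in\{\pm1\}^N$, let $h_\sigma$ take the values $\sigma_ia$ and $-\sigma_ia$ on the two points of the $i$th pair. Since $2a=\omega(w)$, it extends to a function satisfying (M1).

For functions $u,v$ on $G$, define a law $Q_{u,v}$ as follows. The radius is standard Pareto, and the angle is independent of it with law $\nu$. The response $Y\in\{\pm1\}$ has conditional mean $u(\theta(X))$ if $\|X\|<1/p$, and $v(\theta(X))$ otherwise. This law is eventually homogeneous, and its excess risk is
$$
\mathcal E(f)=\|f-v\|_{\nu,\infty}^2 .
$$

The joint laws of angle and response with regression functions $0$ and $h_\sigma$ are at Wasserstein distance at most $aw/2$. To see this, within each pair move mass $a/(4N)$ with label $+1$ in one direction, and the same mass with label $-1$ in the other.

Now consider $Q_{0,h_\sigma}$ or $Q_{h_\sigma,0}$. For $p'\le p$, we have $\Phi_{p'}=\Phi$. If $p<p'\le1$, then $p=q$ and $\Phi_{p'}$ is a mixture of the two joint laws above. Hence
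$$
W(\Phi_{p'},\Phi)\le aw/2<b(q)\le b(p').
$$
Both laws therefore satisfy (M2).

*First inequality.* All the laws $Q_{0,h_\sigma}$ lie in $\mathcal P_M$. If $\sigma$ and $\sigma'$ differ in one coordinate, the divergence between the corresponding samples is at most
$$
\frac{np}N\cdot\frac{4a^2}{1-a^2}\le\frac83 .
$$
Let $\hat\sigma$ minimize $\|\hat f-h_\sigma\|_{\nu,\infty}$ over $\sigma$. Under $Q_{0,h_\sigma}$, the triangle inequality gives
$$
\mathcal E(\hat f)\ge\frac14\|h_{\hat\sigma}-h_\sigma\|_{L^2(\nu)}^2=\frac{\varepsilon}{4N}\,\#\{i:\hat\sigma_i\ne\sigma_i\}.
$$
For $\sigma$ drawn uniformly, the testing bound shows that each coordinate is wrong with probability at least $e^{-3}/4$. Thus $e(\hat f,M)\ge e^{-3}\varepsilon/16\ge\varepsilon/400$.

*Second inequality.* Carry out the construction for the triple $(\omega,b',0)$, with $\varepsilon<\varepsilon_n(\omega,b',0)$. There is a single pair, and we write $h=h_{+1}$. The law $Q_{h,h}$ lies in $\mathcal P_M$, since it has $\Phi_{p'}=\Phi$ at every level. The law $Q_{h,0}$ lies in $\mathcal P_{M'}$, since it satisfies (M2) for $b'$ and its limit regression function is zero.

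The divergence between the two samples is at most $npa^2\le1/4$, and $\|h\|_{L^2(\nu)}=a$. The testing bound, applied to the event $\{\|\hat f\|_{\nu,\infty}\ge a/2\}$, shows that one of the two expected excess risks is at least
$$
\frac{a^2}4\cdot\frac{e^{-1/4}}4\ge\frac\varepsilon{400}.
$$
In both inequalities, let $\varepsilon$ increase to the critical accuracy. ∎

#### B.2. Coupling with the limit

**Lemma B.1.** *Let $P\in\mathcal P$ satisfy (M2), and consider a sample of size $m>k$. On an extended probability space there are independent pairs $Z_1',\dots,Z_k'$ with law $\Phi$, whose empirical risk $\hat R_k'$ has the following property. For $L\ge1$ and $\tau>0$, with probability at least $1-e^{-k}-e^{-\tau}$, every $L$-Lipschitz angular predictor $g$ satisfies*
$$
|\hat R_k(g)-\hat R_k'(g)|\le8L\,b(4k/m)+4\tau/k .
$$

*Proof.* Let $U$ be the survival function of $\|X\|$ evaluated at $T=\|X_{(k+1)}\|$. Given $U$, the pairs $Z_i$ of angles and responses of the $k$ largest observations, in random order, are independent with law $\Phi_U$. Couple them independently with pairs $Z_i'\sim\Phi$ through an optimal plan, chosen measurably in $U$ (Villani, 2009, Corollary 5.22). The $Z_i'$ have joint law $\Phi^{\otimes k}$ given $U$, and hence unconditionally.

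If $4k>m$, the bound is infinite. Otherwise, Chernoff's inequality gives
$$
\mathbb P(U>4k/m)=\mathbb P\big(\mathrm{Bin}(m,4k/m)\le k\big)\le e^{-k}.
$$
Put $\xi_i=\min\{1,L\,\mathrm{dist}(Z_i,Z_i')\}$. The losses of an $L$-Lipschitz predictor at $Z_i$ and $Z_i'$ differ by at most $4\xi_i$. On $\{U\le4k/m\}$, the conditional mean of $\xi_i$ is at most $\mu=L\,b(4k/m)$. Since $e^\xi\le1+2\xi$ on $[0,1]$, the conditional probability that $\sum_i\xi_i>2k\mu+\tau$ is at most $e^{-\tau}$. ∎

#### B.3. Proof of Proposition 3.3

The space $V_w$ is spanned by hat functions, each vanishing at distance $w$ or more from its node. At most $4^d$ of them are nonzero somewhere on a given ball of radius $w$. By (M3), $V_w$ has dimension $D\le4^dKw^{-s}$ as a subspace of $L^2(\Phi_\theta)$.

We use the following special case of Theorem 3.3 in Bartlett et al. (2005), in which the $\sigma_i$ are independent Rademacher signs. Let $\mathcal L$ be a class of functions with values in $[-4,4]$ such that $\mathrm{Var}_\Phi\,\ell\le16\,\Phi\ell$ for all $\ell\in\mathcal L$. Suppose that, for all $r>0$,
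$$
16\,\mathbb E\sup_{\ell\in\mathcal L:\,16\Phi\ell\le r}\frac1k\sum_{i=1}^k\sigma_i\ell(Z_i')\le\sqrt{r\,r_*}.
$$
Then, with probability at least $1-e^{-\tau}$ and for a universal constant $c_0$,
$$
\Phi\ell\le\frac2k\sum_{i=1}^k\ell(Z_i')+c_0\Big(r_*+\frac\tau k\Big)\qquad\text{for all }\ell\in\mathcal L.\tag{B.1}
$$

Let $\bar g$ minimize $\mathcal E$ over the compact set $\mathcal F$. By (3.1), $\mathcal E(\bar g)\le\varepsilon$. For $g\in\mathcal F$, put $\ell_g(z,y)=(y-g(z))^2-(y-\bar g(z))^2$. We have $|\ell_g|\le4|g-\bar g|$, and convexity of $\mathcal F$ gives
$$
\Phi\ell_g=\mathcal E(g)-\mathcal E(\bar g)\ge\|g-\bar g\|_{L^2(\Phi_\theta)}^2 .
$$
So the variance condition holds.

By the Cauchy–Schwarz inequality in an orthonormal basis, a ball of radius $\sqrt r/4$ in a space of dimension $D$ has Rademacher average at most $\frac14\sqrt{rD/k}$. The contraction inequality multiplies this by at most $4$ for the losses. We may thus take $r_*=256D/k$.

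Apply Lemma B.1 with $L=d\sqrt\varepsilon/w\ge1$. Since $\hat R_k(\hat g)\le\hat R_k(\bar g)$, it gives
$$
\hat R_k'(\hat g)-\hat R_k'(\bar g)\le16L\,b(4k/m)+8\tau/k .
$$
Together with (B.1), this proves the claim for $\tau\le k$. For $\tau>k$, the claim holds because $\mathcal E\le4$. ∎

#### B.4. Proof of Proposition 3.4

Each $g^{[j]}$ is a $\Lambda_j$-Lipschitz angular predictor. If $g$ is admissible at level $j$, then
$$
0\le g-g^{[j]}\le3\sqrt{\delta_j}.\tag{B.2}
$$

For a fixed angular predictor $f$, let $\Delta(z,y)=(y-f(z))^2-(y-h_\infty(z))^2$. Then $|\Delta|\le4$, $\Phi\Delta=\mathcal E(f)$ and $\Phi\Delta^2\le16\,\mathcal E(f)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$
\Phi\exp\{\pm(\Delta-\mathcal E(f))/32\}\le\exp\{\mathcal E(f)/64\}.
$$
Hence, with probability at least $1-2e^{-\tau}$,
$$
|\hat R_k'(f)-\hat R_k'(h_\infty)-\mathcal E(f)|\le\mathcal E(f)/2+32\tau/k .
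$$

For each $j\le j_0$, combine this bound with Lemma B.1, taking $k=k_j$ and $L=\Lambda_j$. Put $c_j=\hat R_{k_j}'(h_\infty)$, and recall that $k_j\ge\tau/\delta_j\ge\tau$. By a union bound, with probability at least $1-4J|\mathcal G|e^{-\tau}$, all $j\le j_0$ and $g\in\mathcal G$ satisfy
$$
\tfrac12\mathcal E(g^{[j]})-44\delta_j\le\hat R_{k_j}(g^{[j]})-c_j\le\tfrac32\mathcal E(g^{[j]})+44\delta_j .
$$

We work on this event. By (B.2), $\mathcal E(g_0^{[j]})\le16\delta_j$ for $j\le j_0$. The centred empirical risk of $g_0^{[j]}$ is therefore at most $68\delta_j$, while that of every regularized candidate is at least $-44\delta_j$. Thus $g_0$ passes levels $1,\dots,j_0$, and so does the output $\hat g$.

The test at level $j_0$ now gives
$$
\tfrac12\mathcal E(\hat g^{[j_0]})-44\delta_{j_0}\le68\delta_{j_0}+112\delta_{j_0}.
$$
Hence $\mathcal E(\hat g^{[j_0]})\le448\,\delta_{j_0}$. By (B.2), $\mathcal E(\hat g)\le(\sqrt{448}+3)^2\delta_{j_0}\le600\,\delta_{j_0}$. ∎

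### C. Proof of Proposition 4.1

The two targets are the critical accuracies of two models with the same modulus. They are therefore compatible, by Remark 3.2.

Suppose that rules $\hat f$ based on $m=o(n\log n)$ observations have worst-case risks at most $Bn^{-3/4}$ and $Bn^{-1/2}$ on the two models, for some constant $B$. Fix $A$ with $A^2>16B$. For large $n$, use the laws of Appendix B.1 with a single pair and
$$
w=An^{-1/4},\qquad a=w/2,\qquad p=w^2 .
$$
The law $Q_{0,0}$ lies in the model $(1,3,0)$. The law $Q_{0,h}$ lies in the model $(1,1,0)$, since $aw/2\le p$.

We follow the constrained risk argument of Brown and Low (1996). Under $Q_{0,0}$, the likelihood ratio of the two samples has second moment
$$
(1+pa^2)^m\le\exp\{A^4m/(4n)\}=n^{o(1)}.
$$
By Markov's inequality, the event $E=\{\|\hat f\|_{\nu,\infty}\ge a/2\}$ has probability at most $4Bn^{-3/4}/a^2\le n^{-1/4}$ under $Q_{0,0}$. By the Cauchy–Schwarz inequality, its probability under $Q_{0,h}$ tends to zero.

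Outside $E$, the excess risk under $Q_{0,h}$ is at least $a^2/4=A^2n^{-1/2}/16$. Since $A^2/16>B$, this contradicts the assumed bound on $(1,1,0)$. ∎
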